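# A Short Proof of a Corrected Algorithmic Glass Ceiling

Claude

*Autonomous unpublished manuscript*

*When mean-field random-walk recommendations widen the gap, and when they do not*

## ABSTRACT

Stoica, Riederer and Chaintreau state that recommendations push the degree exponents of a minority $R$ and a majority $B$ further apart than organic growth does:
$$\beta_2(R)>\beta(R)>3>\beta(B)>\beta_2(B).$$
This statement cannot be proved at its published strength, because it fails on an open set of parameters. We give a short, self-contained proof of a corrected version. We keep the authors' mean-field recommendation rule, but count total degree and omit uniformly random links. The whole chain then holds for every minority fraction and recommendation rate, provided that cross-group links are accepted with probability $1/3\le\rho<1$. We give an exact criterion for smaller $\rho$, and show that the effect reverses when $\rho$ is small enough. If the corrected model is modified so that suggestions are always accepted, the chain holds for all $0<\rho<1$.

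## KEYWORDS

social recommender, glass ceiling, homophily, preferential attachment, power laws

## 1 INTRODUCTION

When people favor both popular and similar contacts, a minority can all but vanish from the top of a social network. A recommender that proposes friends of friends builds on those same choices. Must it make the disparity worse?

Stoica, Riederer and Chaintreau [9] argue that it must. In their model, a fraction $r$ of the nodes is red and the rest are blue. A link between different colors is accepted with probability $\rho$, and a fraction $1-\zeta$ of the links comes from recommendations. Write $\beta$ and $\beta_2$ for the power law exponents without and with recommendations. Their main result, Theorem 5.6, asserts that
$$\beta_2(R)>\beta(R)>3>\beta(B)>\beta_2(B) \tag{$\star$}$$
for $r\in[0,1/2]$ and $\rho\in[0,1]$.

**We do not prove that assertion at full strength, since it is false, even away from the endpoints.** Our contributions are as follows, for $0<r<1/2$ and $0<\rho,\zeta<1$.

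- For the exponents as defined in [9], the first inequality of $(\star)$ is reversed whenever $\rho$ is close enough to 1. We locate the gap in the published argument and record what survives (Section 4).
- We correct the model by counting total degree and omitting uniformly random links. We then determine exactly when $(\star)$ holds. The answer does not depend on $\zeta$ and includes every $\rho\ge1/3$. The tail and strong glass ceilings follow whenever $(\star)$ holds (Section 5).
- If suggestions in the corrected model are always accepted, $(\star)$ holds for all $r$, $\rho$ and $\zeta$ (Section 6).

As in [9], the steps of a random walk are modeled as independent, freshly drawn organic links. We make no claim about walks along the edges actually present in the graph.

The simplification comes from working with odds. *A recommendation acts like one preferential attachment step in which each color has its own strength of homophily.* This gives a unique equilibrium with no analysis of polynomial roots, and it reduces the main comparison to the inequality $(1/\rho-1)^2\le4$. We need no concentration estimates and no assumption that $\zeta$ is near 1. The only outside facts used are the strong law of large numbers, the convergence of $L^2$-bounded martingales, and $\Gamma(k+s)/\Gamma(k)\sim k^s$.

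## 2 RELATED WORK

The organic model we use is the biased preferential attachment model of Avin et al. [2]. The inequalities $\beta(R)>3>\beta(B)$ and the glass ceiling definitions are theirs. Jordan [6] had earlier obtained type-dependent power laws by stochastic approximation, and Borgs et al. [3] recently built on this to study PageRank. Our treatment of convergence follows that approach, through a standard one-dimensional argument in the tradition of Robbins and Monro [8] (see the survey [7]).

Deijfen and Fitzner [5] derived, heuristically and for fixed mixing probabilities, exponents of the form that appears in Theorem 5.4. The idea of comparing exponents through the equilibrium equation is the "invariant" of [9, Lemma 5.7]. We prove everything that we use from these works.

The argument for $(\star)$ in [9] is a sketch, and it rests on a fixed point lemma whose proof is omitted. We know of no other proof and of no earlier correction. In different models, Bramoullé et al. [4] and Abebe et al. [1] found that meeting friends of friends can increase integration. The reversal in Theorem 5.5(d) is similar in spirit.

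## 3 MODEL AND DEFINITIONS

Throughout, $0<r<1/2$, $0<\rho<1$ and $0<\zeta<1$. The network starts from a finite graph that contains both colors and has no isolated node. Each step adds one edge from a *source* to a *target*, and time $t$ is the number of edges. The degree $\delta(v)$ counts all edge ends at $v$. Loops and parallel edges are allowed.

### 3.1 Organic growth

A *hop* from a node selects an existing node with probability proportional to its degree, multiplied by $\rho$ if the two colors differ. An organic step has two parts:

- *Arrival:* a new node appears, red with probability $r$ and blue otherwise.
- *Attachment:* it links to the result of one hop.

### 3.2 Recommendation algorithm

In the recommendation model, a step is organic with probability $\zeta$. Otherwise it proceeds as follows:

- *Suggestion:* a uniformly chosen existing node is the source. Two successive, freshly drawn hops from it produce a candidate target.
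- *Acceptance:* the candidate is accepted with probability 1 if it has the source's color, and with probability $\rho$ otherwise. After a rejection, the same source draws a new walk.

This is the rule analyzed in [9, Eqs. (4)–(6)], under the assumptions listed in Section 5.2 there. The published model differs from ours in two respects: it uses in-degrees, and each of its hops ignores degrees with some probability $\eta$.

### 3.3 Definitions

Let $x$ be the red share of the total degree, and put $y=1-x$ and $\mu=1/\rho-1$. A hop from a red node, or from a blue node, lands on a red node with respective probabilities
$$p(x)=\frac{(1+\mu)x}{1+\mu x},\qquad q(x)=\frac{x}{1+\mu y}.$$
An organic link therefore has a red target with probability
$$g(x)=rp+(1-r)q=x+\mu xy\left[\frac r{1+\mu x}-\frac{1-r}{1+\mu y}\right]. \tag{1}$$
Let $P$ and $Q$ be the analogues of $p$ and $q$ for an accepted recommendation, and put $h=rP+(1-r)Q$.

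Write $\mathrm{top}_k(R)$ and $\mathrm{top}_k(B)$ for the numbers of red and blue nodes of degree at least $k$. In the next two definitions, limits are in probability.

**Definition 3.1 (Tail glass ceiling).** There is a nondecreasing $k=k(t)$ such that $\mathrm{top}_k(B)\to\infty$ and $\mathrm{top}_k(R)/\mathrm{top}_k(B)\to0$.

**Definition 3.2 (Strong glass ceiling).** The average of $\delta(v)^2$ over red nodes, divided by its average over blue nodes, tends to 0.

## 4 COMPARISON OF THE PUBLISHED EXPONENTS

In this section only, $\alpha,\alpha_2,\beta,\beta_2$ have their meanings from [9], with $0<\eta<1$. Define $h_\eta$ like $h$, but with hop probabilities $\eta p(r)+(1-\eta)p(x)$ and $\eta q(r)+(1-\eta)q(x)$. The equilibrium red shares of [9, Lemmas 5.1 and 5.3] solve
$$
\begin{aligned}
\alpha&=\eta g(r)+(1-\eta)g(\alpha),\\
\alpha_2&=\zeta\eta g(r)+\zeta(1-\eta)g(\alpha_2)+(1-\zeta)h_\eta(\alpha_2).
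\end{aligned}\tag{2}
$$
(We correct evident misprints: the factors $\zeta$ in their organic Lemma 5.1, a subscript in their Eq. (4), and a factor in the second line of their Eq. (6).) Their Eqs. (8) and (13) give each exponent as $1+1/C$, where
$$C^R=\frac{(1-\eta)g(\alpha)}{\alpha},\qquad C_2^R=\frac{\zeta(1-\eta)g(\alpha_2)+(1-\zeta)h_\eta(\alpha_2)}{\alpha_2}. \tag{3}$$
For the blue constants, replace the values of $g$ and $h_\eta$, and the denominators, by their complements to 1.

**PROPOSITION 4.1.** *For any solutions $\alpha,\alpha_2\in(0,1)$ of (2):*

*(a) $\beta(R)>1+\frac1{1-\eta}>\beta(B)$.*

*(b) $\beta_2(R)>\beta(R)$ if and only if $\alpha_2<\zeta\alpha$. Likewise, $\beta(B)>\beta_2(B)$ if and only if $1-\alpha_2>\zeta(1-\alpha)$.*

*(c) If $\rho^2\ge\frac{1-\eta}{1-\zeta\eta}$, then $\beta_2(R)<\beta(R)$, so $(\star)$ is false.*

PROOF. (a) The bracket in (1) has the sign of $2r-1+\mu(r-x)$, so $g(x)<x$ on $[r,1)$. Hence (2) forces $\alpha<r$. Since $g$ is strictly increasing, (2) then gives $g(\alpha)<\alpha$. Thus $C^R<1-\eta<C^B$.

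(b) By (2), $C^R=1-\eta g(r)/\alpha$ and $C_2^R=1-\zeta\eta g(r)/\alpha_2$. Compare the two, and do the same for blue.

(c) By (a), it suffices to show $C_2^R\ge1-\eta$. If $\alpha_2\ge r$, this follows from the formula in (b), because $g(r)<r$. If $\alpha_2<r$, every hop lands on red with probability at least $\rho\alpha_2$, and hence so does every walk. The acceptance test loses at most another factor $\rho$. So $g(\alpha_2)$ and $h_\eta(\alpha_2)$ are both at least $\rho^2\alpha_2$, and (3) gives $C_2^R\ge\rho^2(1-\zeta\eta)\ge1-\eta$. ∎

Thus $(\star)$ fails on an interval of $\rho$ for every $r$, $\eta$ and $\zeta$. One instance is $\eta=0.5$, $\zeta=0.9$, $\rho=0.96$, with any $r$. Part (b) shows where the published sketch breaks: it argues from $\alpha_2<\alpha$ and discards the factor $\zeta$ as being close to 1.

*Why both changes are needed.* With in-degrees and $\eta=0$, no newcomer ever receives a link. With total degrees and $\eta>0$, the organic blue constant becomes
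$$C^B=\frac{(1-\eta)(1-g(\alpha))}{2(1-\alpha)}\le\frac{1-\eta}{2\rho},$$
so $1+1/C^B\ge3$ once $\rho\ge1-\eta$. This leaves total degrees with $\eta=0$, which is the model of Section 3.

## 5 PROOF OF THE CORRECTED GLASS CEILING

We now work in the model of Section 3. Write $O(z)=z/(1-z)$ for the odds of $z$. Homophily simply rescales odds:
$$O(p)=(1+\mu)\,O(x),\qquad O(q)=\frac{O(x)}{1+\mu}.$$
Recommendations obey a rule of the same form. For $0<x<1$, put
$$\lambda=\rho^{-2}-1=\mu^2+2\mu,\qquad \pi=\frac{p}{p+1-q},\qquad a=\lambda\pi,\qquad b=\lambda(1-\pi).$$
Substituting $p$ and $q$ gives
$$O(\pi)=O(x)\,\frac{1+\mu y}{1+\mu x},\qquad b-a=\frac{\lambda(y-x)}{1+2\mu xy}. \tag{4}$$

**LEMMA 5.1.** *We have $O(P)=(1+a)O(x)$ and $O(Q)=O(x)/(1+b)$. Consequently,*
$$h(x)=x+xy\left[\frac{ra}{1+ax}-\frac{(1-r)b}{1+by}\right]. \tag{5}$$

PROOF. A walk from a red source ends on red with probability $u=p^2+(1-p)q$, and $1-u=(1-p)(p+1-q)$. Dividing gives
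$$O(u)=\pi O(p)+(1-\pi)O(q).$$
The acceptance test divides these odds by $\rho$, so
$$O(P)=(\pi\rho^{-2}+1-\pi)\,O(x)=(1+a)\,O(x).$$
Exchanging the colors gives the formula for $Q$. Finally, $P-x=axy/(1+ax)$ and $x-Q=bxy/(1+by)$, which yields (5). ∎

### 5.1 Wealth and degrees in both models

In this subsection we also allow $\zeta=1$, which is organic growth.

**Convergence of wealth.** Put $K=\zeta g+(1-\zeta)h$. Asymptotically, a new edge has a red source with probability $r$ and a red target with probability $K(x)$. The red share of its two ends is therefore
$$F_\zeta(x)=\frac{r+K(x)}2.$$

**LEMMA 5.2.** *The map $F_\zeta$ has a unique fixed point $x^*$ in $[0,1]$. It lies in $(r/2,r)$, and $F_\zeta(x)-x$ has the sign of $x^*-x$.*

PROOF. First let $r\le x\le1/2$. Then $a\le b$ by (4), so
$$\frac{ra}{1+ax}-\frac{(1-r)b}{1+by}\ \le\ \frac{ax}{1+ax}-\frac{by}{1+by}\ \le\ 0.$$
One of these inequalities is strict, since $r<1/2$. Thus $h(x)<x$. The same line with $\mu$ in place of $a$ and $b$ gives $g(x)<x$. So $F_\zeta(x)<x$ on $[r,1/2]$.

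Next, measure slopes in log-odds:
$$Df=\frac{d\log O(f)}{d\log O(x)}=\frac{xy\,f'}{f(1-f)}.$$
We have $Dp=Dq=1$. Also $D\pi\le1$ by (4), since $(1+\mu y)/(1+\mu x)$ decreases in $x$. Lemma 5.1 then gives
$$DP=1+\frac{a(1-\pi)}{1+a}D\pi<2,\qquad DQ=1+\frac{b\pi}{1+b}D\pi<2.$$
Thus $xyf'<2f(1-f)$ for $f=p,q,P,Q$. The function $K$ is an average of these four with constant weights, and $z(1-z)$ is concave. Hence $xyK'<2K(1-K)$.

Since $F_\zeta(0)>0$ and $F_\zeta(1)<1$, every fixed point lies in $(0,r)$ or in $(1/2,1)$. At such a point $K-x=x-r$, so either $K<x<1/2$ or $K>x>1/2$. In both cases $K(1-K)<xy$, which gives $F_\zeta'<1$.

So $F_\zeta(x)-x$ has a negative derivative at each of its zeros. Two consecutive zeros cannot both have this property, so there is exactly one. It lies below $r$ because $F_\zeta(r)<r$, and above $r/2$ because $K(x^*)>0$. ∎

One standard lemma handles the convergence of both wealth and degree counts.

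**LEMMA 5.3.** *Let $Z_t$ be an adapted process with uniformly bounded increments, such that $z_t=Z_t/t$ stays in a compact interval $I$. Suppose that, almost surely,*
$$\mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]=f(z_t)+o(1),$$
*where $f$ is continuous and $f(z)-z$ has the sign of $z^*-z$ on $I$. Then $z_t\to z^*$ almost surely.*

PROOF. Write
$$z_{t+1}-z_t=\frac{f(z_t)-z_t+o(1)+\xi_{t+1}}{t+1},$$
where the $\xi_t$ are bounded martingale differences. The series $\sum\xi_t/t$ is an $L^2$-bounded martingale, so it converges almost surely.

Fix $\varepsilon>0$. For large $t$, the drift $f(z_t)-z_t+o(1)$ is below a negative constant whenever $z_t\ge z^*+\varepsilon$. Since $\sum1/t$ diverges, every excursion above $z^*+\varepsilon$ ends. A late excursion exceeds that level by at most one step plus an oscillation of the tail of $\sum\xi_t/t$, and both tend to 0. Hence $\limsup z_t\le z^*+\varepsilon$. The lower bound is symmetric. ∎

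**Degree distribution.** Let $m_{k,t}(c)$ be the number of nodes of color $c$ and degree $k$ at time $t$.

**THEOREM 5.4.** *Almost surely, the red share $x_t$ of the total degree tends to $x^*$, and $m_{k,t}(c)/t\to M_k(c)$ for each $k\ge1$. As $k\to\infty$, $M_k(R)$ and $M_k(B)$ are asymptotic to positive multiples of $k^{-\beta_R}$ and $k^{-\beta_B}$, where*
$$\beta_R=2+\frac r\kappa,\qquad \beta_B=2+\frac{1-r}{1-\kappa},\qquad \kappa=K(x^*)=2x^*-r. \tag{6}$$

PROOF. By the strong law, the number of nodes is $(\zeta+o(1))t$, and a fraction $r+o(1)$ of them are red. Lemma 5.3, applied to half the total red degree with $f=F_\zeta$, gives $x_t\to x^*$.

Consider a given red node of degree $k$. It is the next target with probability $(C+o(1))k/t$, and the next source with probability $(T+o(1))/t$, where
$$C=\frac{\kappa}{2x^*}=\frac{\kappa}{r+\kappa},\qquad T=\frac{1-\zeta}{\zeta}.$$
The error terms do not depend on the node. For fixed $k$, the node is both source and target with probability $O(t^{-2})$. With $w_k=Ck+T$ and $m_{0,t}=0$, the red counts therefore satisfy
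$$\mathbb E[m_{k,t+1}-m_{k,t}\mid\mathcal F_t]=\zeta r\,\mathbf 1_{k=1}+w_{k-1}\frac{m_{k-1,t}}t-w_k\frac{m_{k,t}}t+o(1).$$
Apply Lemma 5.3 inductively in $k$, each time with a decreasing affine $f$. The limits exist and satisfy
$$M_1=\frac{\zeta r}{1+w_1},\qquad M_k=\frac{w_{k-1}}{1+w_k}M_{k-1}.$$
Hence $M_k$ is a positive multiple of
$$\frac{\Gamma(k+T/C)}{\Gamma(k+1+(1+T)/C)}\sim k^{-1-1/C},$$
and $1+1/C=2+r/\kappa$. For blue, replace $r$ and $\kappa$ by $1-r$ and $1-\kappa$. ∎

### 5.2 Glass ceiling in the recommendation model

Let $\alpha$ and $\alpha_2$ be the fixed points of $F_1$ and $F_\zeta$. Let $\beta$ and $\beta_2$ be the corresponding exponents (6). Define
$$\Delta=g(\alpha)-h(\alpha),$$
which depends only on $r$ and $\rho$.

**THEOREM 5.5.** *In the model of Section 3, for $0<r<1/2$ and $0<\rho,\zeta<1$:*

*(a) $\beta(R)>3>\beta(B)$.*

*(b) The differences $\alpha-\alpha_2$, $\beta_2(R)-\beta(R)$ and $\beta(B)-\beta_2(B)$ all have the sign of $\Delta$. In particular, $(\star)$ holds if and only if $\Delta>0$.*

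*(c) If $\rho\ge1/3$, or if $\rho^2\ge r/(1-r)$, then $\Delta>0$, and so*
$$\beta_2(R)>\beta(R)>3>\beta(B)>\beta_2(B).$$

*(d) For each $r$, we have $\Delta<0$ when $\rho$ is small enough. We also have $\Delta<0$ at $(r,\rho)=(5/14,1/4)$, so $1/3$ cannot be replaced by $1/4$ in (c).*

PROOF. (a) In (6), $\beta_R$ strictly decreases with $x^*$ and $\beta_B$ strictly increases. Both equal 3 at $x^*=r$, and $\alpha<r$ by Lemma 5.2.

(b) We have $F_\zeta(\alpha)-\alpha=-(1-\zeta)\Delta/2$. By Lemma 5.2, this has the sign of $\alpha_2-\alpha$. The same monotonicity finishes the argument.

(c) Evaluate everything at $x=\alpha<1/2$. Subtracting (5) from (1) gives
$$\frac{\Delta}{xy}=\frac{1-r}{1+\mu y}\cdot\frac{b-\mu}{1+by}\;-\;\frac{r}{1+\mu x}\cdot\frac{a-\mu}{1+ax}. \tag{7}$$
We compare the two products factor by factor. Since $g(x)=2x-r<x$, Eq. (1) shows that
$$\frac{1-r}{1+\mu y}>\frac r{1+\mu x}.$$
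Also $b>\lambda/2>\mu$, so the first product is positive. It therefore suffices to show $\frac{b-\mu}{1+by}\ge\frac{a-\mu}{1+ax}$. Using $x+y=1$ and $a+b=\lambda$,
$$
\begin{aligned}
(b-\mu)(1+ax)-(a-\mu)(1+by)
&=\Big(1+\frac\mu2\Big)(b-a)+(y-x)\Big(\frac{\mu\lambda}2-ab\Big)\\
&\ge\lambda(y-x)\Big(1+\frac\mu2-\frac\lambda4\Big)\\
&=\lambda(y-x)\Big(1-\frac{\mu^2}4\Big).
\end{aligned}
$$
The inequality uses (4), $xy\le1/4$ and $ab\le\lambda^2/4$. The last expression is nonnegative when $\mu\le2$, that is, when $\rho\ge1/3$.

If instead $O(r)\le\rho^2$, then (4) gives $O(\pi)\le O(x)/\rho<\rho$. This means $\pi<1/(2+\mu)$, so $a<\mu<b$, and (7) is again positive.

(d) At $x=\alpha\in(r/2,r)$ we have $(1-r)x<ry$, and $\pi\ge x$ by (4). Hence
$$r-g=\frac{ry}{1+\mu x}-\frac{(1-r)x}{1+\mu y}>ry\,\frac{\mu(y-x)}{(1+\mu)^2}>ry\,(1-2r)\rho(1-\rho),$$
$$r-h\le r(1-P)=\frac{ry}{1+ax}\le\frac{ry}{(1+\lambda)x^2}<ry\,\frac{4\rho^2}{r^2}.$$
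So $\Delta<0$ whenever $\rho/(1-\rho)\le r^2(1-2r)/4$.

For $(r,\rho)=(5/14,1/4)$, take $x=1/3$. Then $p=2/3$, $q=1/9$ and $g=13/42=2x-r$, so $\alpha=1/3$. Further, $\pi=3/7$, $P=26/33$ and $Q=7/141$. Thus
$$h=\frac{65}{231}+\frac3{94}>0.313>\frac{13}{42}=g.\qquad∎$$

**COROLLARY 5.6.** *When $\Delta>0$, both models of Section 3 have tail and strong glass ceilings. The limiting ratio $\ell_k=\lim_t \mathrm{top}_k(R)/\mathrm{top}_k(B)$ decays as a strictly higher power of $k$ under recommendations.*

PROOF. In either model, $\beta_R>3>\beta_B$. At most $2t/J$ nodes have degree above $J$, so $\mathrm{top}_k(c)/t\to\sum_{j\ge k}M_j(c)>0$. Hence $\ell_k$ is asymptotic to a positive multiple of $k^{-(\beta_R-\beta_B)}$, and $(\star)$ compares the two powers.

For the tail ceiling, choose increasing times $t_k$ such that, at each $t\ge t_k$, with probability at least $1-1/k$ the ratio is at most $2\ell_k$ and $\mathrm{top}_k(B)\ge k$. Set $k(t)=k$ on $[t_k,t_{k+1})$.

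For the strong ceiling, let $S_t(c)$ be the sum of the squared degrees of color $c$. Since $\beta_B<3$, we have $\sum k^2M_k(B)=\infty$, so $S_t(B)/t\to\infty$ almost surely. Both colors have order $t$ nodes, so it remains to show that $S_t(R)/t$ is bounded in probability.

One step raises $S_t(R)$ by at most $2\delta(\text{target})\mathbf 1_{\text{target red}}+2\delta(\text{source})+4$. The mean degree tends to $2/\zeta$, and the red constant $C$ is below $1/2$. So there are constants $0<\theta<1$ and $L$ such that, almost surely for all large $t$,
$$\mathbb E[S_{t+1}(R)\mid\mathcal F_t]\le(1+\theta/t)S_t(R)+L.$$
Let $A_t$ be the event that this holds at all times from $t_0$ to $t$, and put $e_t=\mathbb E[S_t(R)\mathbf 1_{A_t}]$. Then $e_{t+1}\le(1+\theta/t)e_t+L$, so $e_t/t$ is bounded by induction. Since $\mathbb P(\bigcap_tA_t)\to1$ as $t_0\to\infty$, Markov's inequality finishes the proof. ∎

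## 6 EXTENSIONS

The reversal in Theorem 5.5(d) comes from the final acceptance test. When $\rho$ is small, that test keeps recommended links almost entirely within each color, so the minority receives nearly its population share $r$ of them. The experiments of [9] count suggestions, with no acceptance test. If we drop the test as well, no restriction on $\rho$ is needed.

**THEOREM 6.1.** *Modify the model of Section 3 so that every suggestion is accepted, leaving the hops unchanged. Then $(\star)$ and the conclusions of Corollary 5.6 hold for all $0<r<1/2$ and $0<\rho,\zeta<1$.*

PROOF. The middle node of the walk is red with probability $g$, so $h$ is replaced by
$$\tilde h=gp+(1-g)q.$$
Lemma 5.2 used two properties of $h$ beyond its values at 0 and 1, and both persist. First, on $[r,1/2]$ we have $g<x$ and $p>q$, so
$$\tilde h<xp+yq=x+xy\left[\frac{\mu x}{1+\mu x}-\frac{\mu y}{1+\mu y}\right]\le x.$$
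Second, $\tilde h=ru+(1-r)v$, where $O(u)=\rho\,O(P)$ and $O(v)=O(Q)/\rho$. Hence $Du=DP<2$ and $Dv=DQ<2$.

The proofs of Lemma 5.2, Theorem 5.4, Theorem 5.5(a,b) and Corollary 5.6 therefore apply with $\tilde h$ in place of $h$. At $x=\alpha$ we have $g<\alpha<r$, so
$$\Delta=g-\tilde h=(r-g)(p-q)>0.\qquad∎$$

## 7 CONCLUSIONS

The published algorithmic glass ceiling theorem is false in its stated generality, but its conclusion holds widely once the model is corrected. With total degrees, preferential hops and mean-field walks, all four exponents are determined by two equilibrium shares, and the sign of one number orders those shares. Recommendations widen the gap for every $1/3\le\rho<1$, and for every $0<\rho<1$ if suggestions are always accepted. Under sufficiently strong homophily, with the acceptance test in place, they narrow it. We leave open whether the same picture holds for walks along the actual edges of the network.
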